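\documentclass[a4paper,twocolumn]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.7cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\dilog}{dilog}

\begin{document}
\title{On Recommending Strategically: A Short Proof of the Profit Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much can you earn from advising a friend who listens a little less after every bad tip, but forgives everything after a good one? D\"utting, Henzinger, and Weber studied this question in a model where the purchase probability starts at $p_0<1$, shrinks by a factor $l<1$ on each failure, returns to $p_0$ on each success, and otherwise stays put. For a fixed reward per sale they proved an explicit bound on the expected profit that does not depend on the number of products.

We prove their bound, with the same constant and for all parameters, by one induction on the number of products. The only estimate it needs is that $-\ln(1-u)$ is increasing. The proof involves no infinite product, series, or renewal equation, and it does not need to know which strategy is optimal.

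\vspace{6pt}\noindent{\bf Keywords:} recommendations, decaying trust, dynamic programming, dilogarithm
\end{abstract}

\section{Introduction}
Imagine that a shop pays you whenever a friend buys something on your advice. Each suggestion she rejects makes her less likely to follow the next one, while a single purchase restores her original confidence. With an endless catalogue to draw from, can you expect an endless income?

D\"utting, Henzinger, and Weber~\cite{DHW09} showed that you cannot, unless her trust also recovers while you keep quiet. Their paper treats both the pricing of recommendations and this strategic question. The bound on the profit (their Theorem~10) is the result they single out as their main finding on the latter, and it is the theorem we reprove.

\subsection{Related Work}\label{sec:related}
The closest work is the original proof~\cite[Section~3.3]{DHW09}.\footnote{The result also appears in~\cite{DHW12}, whose full text we have not seen. Our numbering and comparisons refer to~\cite{DHW09}.} With initial trust $p_0$, loss rate $l$, and reward $r$, it has four steps.
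\begin{enumerate}
\setlength{\itemsep}{0pt}
\item Observe that it is optimal to recommend every product.
\item Express the total profit $R$ through the renewal equation $R=(1-q)(r+R)$, where $q=\prod_{k\ge0}(1-p_0l^k)$ is the probability of never making a sale. (As $R=\infty$ also solves this equation, a truncation or a similar argument is implicit here.)
\item Compare the series $\ln q$ with an improper integral, and evaluate the integral by an antiderivative and a limit.
\item Bound the resulting dilogarithm in a second lemma.
\end{enumerate}

The last two steps can be shortened with estimates from the theory of $q$-series. Kashaev~\cite[Eq.~(11)]{K04} bounds the same product by the integral test and a substitution. Sokal~\cite[Proposition~2.6]{S02} expands its logarithm into a double series, exchanges the summations, and estimates the terms. Either argument gives
\begin{equation}\label{eq:known}
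q\ge(1-p_0)\exp\bigl(\Li_2(p_0)/\ln l\bigr),
\end{equation}
where $\Li_2$ is the dilogarithm. Steps~1 and~2 followed by a proof of~\eqref{eq:known} form the shortest route to the theorem that we can assemble from the literature. If one only wants $R<\infty$, then~\eqref{eq:known} can be replaced by the textbook fact that $\prod_k(1-a_k)>0$ for summable $a_k\in[0,1)$, but this loses the explicit bound.

Two ideas in our proof are borrowed. Bounding the value of a decision problem by a non-negative function that no single move can improve upon is a standard method of dynamic programming, see Blackwell~\cite{B67}. And our Lemma~\ref{lem:step} is, after a change of variable, the comparison behind the integral test in~\cite{DHW09,K04}, taken on just one interval. We do not invoke any result of these papers.

\subsection{Our Contributions and Outline}
The routes above all pass through the probability $q$ of an event that concerns the entire infinite future. Our contribution is to show that this is unnecessary: once the constant in the theorem is viewed as a function of the current trust, it supplies its own induction hypothesis (Section~\ref{sec:reset}). The induction treats both of the recommender's options, which removes Step~1. It concerns finitely many products only, which removes Step~2. Of Steps~3 and~4 there remains a one-line inequality, which never has to be summed.

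The proof keeps $p_0$ and $l$ apart, whereas~\cite{DHW09} replaces both by their maximum, and so it yields a sharper constant. We do not regard this constant as new, since it also follows from Step~2 and~\eqref{eq:known}. For completeness we then derive the companion results of~\cite{DHW09} on periodic strategies when trust recovers (Section~\ref{sec:recovery}).

\section{Recommending Strategically}
We use the model of~\cite{DHW09}. Fix $0\le p_0<1$, $0\le l<1$, and $r>0$. A recommender goes through $n$ products and either recommends or skips each one. A recommendation leads to a sale with probability $p$, the current \emph{trust}, which starts at $p_0$. A sale pays $r$ and resets the trust to $p_0$. A failure pays nothing and lowers the trust to $lp$. In the setting \emph{without recovery}, skipping leaves the trust unchanged.

In this setting let $V_n(p)$ be the largest expected number of sales, over all strategies, when $n$ products remain and the trust is $p\in[0,1)$. Then $V_0(p)=0$, and conditioning on the first move gives
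\begin{multline}\label{eq:rec}
V_{n+1}(p)=\max\bigl\{V_n(p),\\
p\,(1+V_n(p_0))+(1-p)\,V_n(lp)\bigr\}.
\end{multline}
The optimal expected profit is $M_n(p_0,l)=r\,V_n(p_0)$. It is non-decreasing in $n$ by~\eqref{eq:rec}, and we write $R(p_0,l)$ for its limit.

\subsection{With Reset, without Recovery}\label{sec:reset}
For $0\le p<1$ let
\begin{align*}
\Li_2(p)&=\int_0^p\frac{-\ln(1-u)}{u}\,du,\\
D_l(p)&=(1-p)\exp\left(\frac{\Li_2(p)}{\ln l}\right),
\end{align*}
where the exponent is read as $0$ if $l=0$. The integrand is positive and extends continuously to $u=0$, and $\ln l<0$. Hence $0<D_l(p)\le1$, and $D_l(p)$ is non-increasing in both $p$ and $l$. The constant used in~\cite{DHW09} is $\delta(c)=D_c(c)$.\footnote{There $\Li_2(c)$ is written $\dilog(1-c)$, with $\dilog(x)=\int_1^x\frac{\ln t}{1-t}\,dt$ as in their Lemma~2; substitute $t=1-u$. Their Lemma~1 and Theorem~10 print the limits of integration in the opposite order. This is a misprint, as it would make the bound negative for $c=1/2$.}

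\begin{lemma}\label{lem:step}
For all $0\le p,l<1$,
\[
D_l(p)\le(1-p)\,D_l(lp).
\]
\end{lemma}
\begin{proof}
If $lp=0$, the two sides are equal. Otherwise, since $-\ln(1-u)$ is increasing,
\begin{align*}
\Li_2(p)-\Li_2(lp)&\ge-\ln(1-lp)\int_{lp}^{p}\frac{du}{u}\\
&=\ln(1-lp)\cdot\ln l.
\end{align*}
Dividing by $\ln l<0$ gives $\Li_2(p)/\ln l\le\ln D_l(lp)$. Now exponentiate and multiply by $1-p$.
\end{proof}

This is all we need for Theorem~10 of~\cite{DHW09}.

\begin{theorem}\label{the:main}
Let $0\le p_0,l<1$, $c=\max(p_0,l)$, and $d=D_l(p_0)$. Then, with reset and without recovery,
\[
R(p_0,l)\le\frac{1-d}{d}\cdot r\le\frac{1-\delta(c)}{\delta(c)}\cdot r<\infty.
\]
\end{theorem}
\begin{proof}
We show by induction on $n$ that
\begin{equation}\label{eq:ind}
d\cdot V_n(p)\le1-D_l(p)\quad\text{for all }0\le p<1.
\end{equation}
For $n=0$ this says $D_l(p)\le1$. Assume~\eqref{eq:ind} for $n$. Then the first option in~\eqref{eq:rec} obeys the required bound. For the second, \eqref{eq:ind} at $p_0$ reads $d\,(1+V_n(p_0))\le1$. Together with~\eqref{eq:ind} at $lp$ and Lemma~\ref{lem:step} this gives
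\begin{align*}
&d\,\bigl[p\,(1+V_n(p_0))+(1-p)\,V_n(lp)\bigr]\\
&\qquad\le p+(1-p)\bigl(1-D_l(lp)\bigr)\\
&\qquad=1-(1-p)\,D_l(lp)\;\le\;1-D_l(p),
\end{align*}
and the induction is complete. Taking $p=p_0$ in~\eqref{eq:ind} shows $M_n(p_0,l)\le r(1-d)/d$ for every $n$. Finally, $d\ge D_c(c)=\delta(c)>0$ by monotonicity.
\end{proof}

One can think of $1-D_l(p)$ as the recommender's remaining credit with her friend. The credit starts at $1-d$ and is never negative, and each move lowers it, in expectation, by at least $d$ times the probability of a sale.

For the example $p_0=0.5$, $l=0.66$, $r=1$ of~\cite{DHW09}, the two bounds in Theorem~\ref{the:main} are about $7.1$ and $20.3$. The profit reported there is about $5$.

\subsection{With Reset, with Recovery}\label{sec:recovery}
Now let each skipped product change the trust from $p$ to $\min(gp,p_0)$, where $g\ge1$. Write $A_n^{(k)}$ for the expected profit from recommending exactly the products $1,k+1,2k+1,\dots$ among the first $n$. The following statement and its reduction to the previous setting are those of~\cite[Theorems~11 and~12]{DHW09}, except that the number of recommendations is $\lceil n/k\rceil$ rather than $\lfloor n/k\rfloor$.

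\begin{theorem}\label{the:recovery}
Let $0<p_0,l<1$, $g\ge1$, $k\ge1$, and $l'=lg^{k-1}$. If $l'<1$, then $A_n^{(k)}\le R(p_0,l')<\infty$ for all $n$. If $l'\ge1$, then $A_n^{(k)}=\lceil n/k\rceil\,p_0\,r$.
\end{theorem}
\begin{proof}
After a recommendation at trust $p\le p_0$, the next one is made at trust $p_0$ in case of a sale and at trust $\min(l'p,p_0)$ otherwise. If $l'<1$, the recommendations therefore follow the model without recovery with loss rate $l'$, and Theorem~\ref{the:main} applies. If $l'\ge1$, all $\lceil n/k\rceil$ of them are made at trust $p_0$.
\end{proof}

If $g>1$, then $l'\ge1$ for large $k$. So for $0<p_0,l<1$ the optimal expected profit stays bounded precisely when $g=1$.

\section{Discussion and Future Work}
Why does a forgiving friend not make you rich? Our answer was that you hold a finite credit with her, which on average every recommendation reduces, even after allowing for the chance of a reset. This can be checked one move at a time.

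The induction used only that $D_l$ takes values in $(0,1]$ and satisfies Lemma~\ref{lem:step}, so any other such function also gives a bound. For the function $(1-p)^{1/(1-l)}$ the lemma is Bernoulli's inequality $(1-p)^l\le1-lp$. In the setting of Theorem~\ref{the:main} this yields, with no integral at all,
\[
R(p_0,l)\le\bigl((1-p_0)^{-1/(1-l)}-1\bigr)\cdot r,
\]
which corresponds to the product estimate in~\cite[Lemma~2.1]{S02}.

We have not determined the best strategy when trust recovers. Is there a similarly simple credit function that identifies the optimal profit per product in that setting?

\end{document}
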